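\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Emarg}{E_{\mathrm{marg}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cost}{Cost}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Wells Without Bottlenecks:\\ Why the Marginal Energy Mixes Rapidly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Autonomous (noise-agnostic) generative models replace a family of noisy densities by one landscape, the marginal energy. Sahraee-Ardakan, Delbracio and Milanfar observed that this landscape has an infinitely deep well at each data point, and equipped it with a conformal metric built from the posterior noise level. We ask how hard it is to move from one well to another.

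Take the flow matching schedule, a uniform noise prior, and any data distribution in the ball of radius $R$ in $\R^D$. In the posterior-variance metric, the relaxation time of Langevin dynamics is at most $4(D+R^2)+1$. For $D\ge6$ this is exact to within $25$ for \emph{every} finite dataset of radius $R$, whatever the number, positions and weights of its points. We also determine the worst-case log-Sobolev constant up to a constant factor, for all $D$ and $R$. It is polynomial for every power of the noise level below the variance, and infinite at the variance. The bound depends on blindness: the same conformal factor gives no uniform log-Sobolev inequality if the noise level is kept as a coordinate.

Finally, we show that every conformal metric loses a factor of order $D$ as a preconditioner. Adding one rank-one term, along the Equilibrium Matching field, yields a metric within a factor $16$ of optimal for all data with a finite second moment.
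\end{abstract}

\section{Introduction}

Diffusion and flow models \cite{ho,karras,lipman} generate data by following a field that is told the current noise level. Autonomous models withhold this input and often generate about as well \cite{sun,eqm,bddm}. Sahraee-Ardakan, Delbracio and Milanfar \cite{source} proposed to understand them through a static landscape, the \emph{marginal energy}
\begin{equation}
\Emarg(u)=-\log p(u),\qquad p(u)=\int p(u|t)\,p(t)\,dt .
\end{equation}
They observed that it falls to $-\infty$ at the data. They also found that the leading term of the optimal autonomous field multiplies $\nabla\Emarg$ by a posterior moment of the noise level, which they interpret as a conformal metric.

That analysis describes the way into a well. An energy and a metric also define a Langevin diffusion, whose mixing depends on the way out. Here there is reason for pessimism. At a fixed small noise level $\sigma$, two data points are separated by a bottleneck that takes time $e^{\Omega(1/\sigma^2)}$ to cross. The marginal energy includes all such levels, and it may have arbitrarily many wells with very unequal weights.

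\emph{Do the wells of the marginal energy trap the dynamics, and how does the answer depend on the data and on the metric?}

We find that they do not, and that the data hardly matter. The answer has four parts.
\begin{enumerate}
\item \textbf{A Universal Spectral Gap:} Up to an additive constant, the relaxation time of a finite dataset depends only on its dimension and radius (Theorem~\ref{thm:gap}).
\item \textbf{Sharp Entropy Decay:} The marginal energy satisfies log-Sobolev inequalities that are uniform over all bounded data. We give matching upper and lower bounds (Theorem~\ref{thm:lsi}). This is our main technical result.
\item \textbf{The Missing Direction:} No conformal metric is a near-optimal preconditioner in high dimensions. The autonomous field supplies the one direction that must be added (Theorem~\ref{thm:metric}).
\item \textbf{The Role of the Prior:} Bottlenecks return when large noise levels are too rare, as with a log-normal prior (Proposition~\ref{prop:ve}).
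\end{enumerate}
None of these results needs low intrinsic dimension or concentration of $p(t|u)$.

\section{Related Work}

The question connects autonomous generation with two subjects in sampling theory.

\paragraph{Autonomous Fields.}
Kadkhodaie et al.\ \cite{bddm} prove sampling guarantees for blind denoisers on data of low intrinsic dimension. Lee et al.\ \cite{beckmann} show that autonomous flow matching transports noise exactly to regular manifold data. Zhou, Zhang and Wright \cite{zzw} study where gradient ascent on a noise-marginalized density ends. The last two works use source--sink identities, and the identity behind Theorem~\ref{thm:metric} is of the same kind. Querol et al.\ \cite{querol} note that the blind denoising field is exactly a gain times a gradient, a fact that also underlies Eq.~\eqref{eq:sde}. These works concern the passage from noise to data. We study the equilibrium of the landscape.

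\paragraph{Tempering \& Mixtures.}
Connecting modes through a common noisy level is an old idea. It underlies the tree walk of Sinclair and Jerrum \cite{sj} and analyses of simulated tempering \cite{glr,qzhou}. Diffusion-path samplers use it as well \cite{cly}. The closest result is due to Qin and Risteski \cite{qr}. For Gaussian mixtures with a shared covariance, they prove a Poincar\'e inequality for the joint law of the sample and the noise level, and hence for its marginal. Their constant is independent of the number of components. It is polynomial in the dimension, the radius, the largest covariance eigenvalue and the inverse of the smallest. Theorem~\ref{thm:gap} follows the same decomposition principle, but it allows singular data and identifies the constant. Proposition~\ref{prop:ve}(i) covers additive noise, which is their setting. Theorem~\ref{thm:lsi} needs a different argument, because its analogue for the joint law is false in the conformal metrics (Proposition~\ref{prop:joint}).

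\paragraph{Functional Inequalities \& Optimal Metrics.}
A bounded distribution smoothed at one noise level $\sigma$ satisfies a log-Sobolev inequality, with a worst-case constant exponential in $R^2/\sigma^2$ \cite{zimmermann,bardet,ccn}. The mixture theorem of \cite{ccn} requires bounded $\chi^2$-divergence between components, which fails here. Without such a condition, the constant of a mixture can diverge as a weight tends to zero \cite{cm}. Cui, Tong and Zahm \cite{ctz} formulate the problem of the optimal Langevin metric. Under a smoothness hypothesis they solve it through a Monge--Amp\`ere equation. We give an explicit near-optimal solution for every marginal energy of flow matching type.

\section{Preliminaries: Schedules, Metrics and Mixing}

Let $X\sim\mu$ be the data, $\epsilon\sim\gamma=\N(0,I_D)$ the noise, and $T\in(0,1]$ the noise level, all independent. The prior of $T$ is uniform unless stated otherwise. Then $p=e^{-\Emarg}$ is the density of
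\begin{equation}
U=a(T)X+b(T)\epsilon .
\end{equation}
Except in Section~\ref{sec:metric}, we assume $|X|\le R$. We write
\[
L^2=D+R^2 .
\]
A schedule is \emph{$K$-regular} if $a,b\in C^1[0,1]$, $b$ is nondecreasing, and
\begin{equation}
0\le a\le1,\qquad a(1)=0,\qquad b(0)=0,\qquad t\le b(t)\le1,\qquad |\dot a|,|\dot b|\le K .
\end{equation}
The \emph{linear} schedule $a=1-t$, $b=t$ of Flow Matching (FM) and Equilibrium Matching (EqM) has $K=1$. The variance-preserving cosine schedule has $K=\pi/2$.

\paragraph{The Metrics.}
For a training target $c(t)X+d(t)\epsilon$, the gain in \cite{source} is $b(da-cb)/a$. Its magnitude is $b$ for DDPM, $b/a$ for FM, $b^2$ for EDM, and $b^2/a$ for EqM. We drop the factor $1/a$, which tends to $1$ near the data and is not integrable at $t=1$. This leaves the conformal factors and Dirichlet forms
\begin{equation}
\lambda_\alpha(u)=\E[b(T)^\alpha\mid U=u],\qquad
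\cE_\alpha(\phi)=\int\lambda_\alpha|\nabla\phi|^2\,p=\E\big[b(T)^\alpha|\nabla\phi(U)|^2\big].
\end{equation}
Thus $\alpha=0$ is the Euclidean metric, and $\lambda_2$ is the posterior noise variance.

\paragraph{The Dynamics.}
The reversible diffusion of $\cE_\alpha$ has drift $\nabla(\lambda_\alpha p)/p$. By Tweedie's formula it reads
\begin{equation}\label{eq:sde}
dU_\tau=-\E\big[b(T)^{\alpha-1}\epsilon\mid U=U_\tau\big]\,d\tau+\sqrt{2\lambda_\alpha(U_\tau)}\,dB_\tau .
\end{equation}
The drift is $-\nabla\Emarg$ for $\alpha=0$, and it is minus the blind noise predictor for $\alpha=1$. Since the coefficients can be singular, we interpret \eqref{eq:sde} as the semigroup of the closure of $\cE_\alpha$ in $L^2(p)$. The form is closable because $p$ and $\lambda_\alpha p$ are locally bounded away from zero.

The Poincar\'e constant $P_\alpha$, or \emph{relaxation time}, and the log-Sobolev constant $S_\alpha$ are the smallest numbers such that
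\begin{equation}
\Var_p(\phi)\le P_\alpha\,\cE_\alpha(\phi),\qquad \Ent_p(\phi^2)\le S_\alpha\,\cE_\alpha(\phi)
\end{equation}
for all bounded Lipschitz $\phi$. Here $\Ent(g)=\E[g\log g]-\E g\log\E g$. Along the semigroup, the $\chi^2$-divergence from $p$ contracts by $e^{-2\tau/P_\alpha}$ and the relative entropy by $e^{-4\tau/S_\alpha}$ \cite[Chapters 4--5]{bgl}. Both constants are nondecreasing in $\alpha$, because $b\le1$.

\section{The Spectral Gap of the Marginal Energy}

Each data point $x$ contributes a curve of Gaussians $\N(a(t)x,b(t)^2I)$ to the mixture $p$. All these curves end at the same measure $\gamma$. A function can therefore be compared with its Gaussian mean along each curve separately, and the wells never have to be compared with each other. Hardy's inequality makes this comparison with almost no loss.

\begin{theorem}[Universal Spectral Gap]\label{thm:gap}
\leavevmode
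\begin{enumerate}
\item[(i)] For a $K$-regular schedule and the prior $p(t)=\beta t^{\beta-1}$, $\beta>0$, every data distribution in the ball of radius $R$ satisfies
\[
P_2\le 1+4K^2L^2/\beta^2 .
\]
\item[(ii)] Take the linear schedule and the uniform prior. Suppose $\mu$ gives positive mass to an affine subspace of codimension $k\ge6$ at distance $\rho$ from the origin. Then
\[
P_2\ge4(k+\rho^2)-24,\qquad S_2=\infty,\qquad P_\alpha=\infty\ \text{ for all }\alpha>2 .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:gap}. For the linear schedule and uniform prior, the bounds meet in two cases.

\paragraph{Case 1: Discrete Data.}
Let $D\ge6$, and let $R$ be the largest norm in a finite dataset. For any positive weights,
\begin{equation}
4(D+R^2)-24\;\le\;P_2\;\le\;4(D+R^2)+1 .
\end{equation}
The relaxation time is essentially that of the outermost well alone. Adding further wells changes it by at most $25$.

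\paragraph{Case 2: Low-Dimensional Data.}
For a fixed bounded distribution on $\R^d$ embedded in $\R^D$, we get $P_2=4D+O(1)$ as $D\to\infty$.

\medskip
Part (ii) also singles out the posterior variance. It is the highest power of the noise level by which the dynamics can be slowed near the data while keeping a spectral gap.

\subsection{Discrete-Time Chains}

The argument also applies to chains that use the energy alone. Pick a direction, and resample the current point from $e^{-\Emarg}$ restricted to the line in that direction. A uniformly random coordinate direction gives the Gibbs sampler. A uniformly random unit vector gives hit-and-run.

\begin{corollary}\label{cor:gibbs}
Take the linear schedule and $p(t)=\beta t^{\beta-1}$ with $0<\beta\le1$. Started from $\gamma$, either chain has after $j$ steps a law $\nu_j$ with
\[
\|\nu_j-p\|_{\mathrm{TV}}\le\frac32\sqrt{\frac L\beta}\,\exp\Big(-\frac{j\beta^2}{9DL^2}\Big).
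\]
\end{corollary}

The equilibrium $p$ is the noisy marginal. It approaches the data as $\beta\to0$, since $\E|U-X|^2\le\beta L^2/2$.

\section{Entropy Decay and the Benefit of Blindness}

A spectral gap leaves room for rare wells to be slow. From a region of mass $e^{-n}$, it guarantees mixing only after a time proportional to $n$. A log-Sobolev inequality reduces this to $\log n$. To hold uniformly over the data, it must control wells of arbitrarily small weight.

\begin{theorem}[Sharp Log-Sobolev Constants]\label{thm:lsi}
Let $0\le\alpha<2$, $D\ge1$ and $R\ge0$. For a $K$-regular schedule, every data distribution in the ball of radius $R$ satisfies
\begin{equation}
S_\alpha\le C_{\alpha,K}\,L^2\big(1+L^\alpha R^{2-\alpha}\big).
\end{equation}
For the linear schedule, some distribution on at most two points of this ball satisfies $S_\alpha\ge c_\alpha L^2(1+L^\alpha R^{2-\alpha})$, where $c_\alpha>0$ depends only on $\alpha$.
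\end{theorem}

For data in the pixel cube $[-1,1]^D$, the worst case is $\Theta(D^2)$ for every $\alpha<2$. For fixed $R>0$ it is $\Theta(D^{1+\alpha/2})$. Table~\ref{tab:summary} collects the results.

\begin{table}[h]
\centering
\caption{Worst-case constants over data of radius $R$, for the linear schedule and uniform prior. The last two rows assume $D\ge6$.}
\label{tab:summary}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llcc}
\toprule
\textbf{Power} & \textbf{Gain of} & \textbf{Relaxation time} & \textbf{Log-Sobolev constant}\\
\midrule
$\alpha=0$ & Raw energy & $\Theta(L^2)$ & $\Theta(L^2(1+R^2))$\\
$\alpha=1$ & DDPM, FM & $\Theta(L^2)$ & $\Theta(L^2(1+LR))$\\
$\alpha=2$ & EDM, EqM & $4L^2+O(1)$ & $\infty$\\
$\alpha>2$ & & $\infty$ & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{The Mechanism.}
Fix a set of very small marginal mass and a data point $x$. The Gaussian of $x$ at level $t$ cannot put much mass on this set unless $t$ belongs to a short set of exceptional levels. Otherwise the Gaussians of all the other data points, at the same or \emph{higher} levels, would together put too much mass there. Hardy's inequality is then needed only across the exceptional levels. Appendix~\ref{app:lsi} gives the proof, and Appendix~\ref{app:lower} the matching example.

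Geometrically, a rare well is surrounded by the high-noise samples of the common ones, so leaving it takes only a short move. This uses the fact that different noise levels share one space. If the noise level is a coordinate of the state, as in simulated tempering, the conclusion fails.

\begin{proposition}[Keeping the Noise Level]\label{prop:joint}
Take the linear schedule, and fix $D\ge1$ and $R,\alpha,c>0$. Equip the joint law of $(U,T)$ with the form
\[
\E\big[T^\alpha\big(|\nabla_u\phi|^2+c\,|\partial_t\phi|^2\big)\big].
\]
Its log-Sobolev constant is unbounded over two-point distributions of radius $R$.
\end{proposition}

\section{Optimal Preconditioning with the Autonomous Field}\label{sec:metric}

We now ask how good a conformal metric is among all metrics. For a positive semidefinite matrix field $W$ with $0<\E\tr W(U)<\infty$, let $P(W)$ be the best constant in
\[
\Var_p(\phi)\le P(W)\int\nabla\phi^\top W\nabla\phi\;p .
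\]
Multiplying $W$ by a constant only changes the unit of time. Following \cite{ctz}, we therefore compare metrics by
\begin{equation}
\Cost(W)=P(W)\,\frac{\E\tr W(U)}{\tr\Cov(U)} .
\end{equation}
Testing with the coordinate functions shows that $\Cost(W)\ge1$ for every $W$.

\begin{theorem}[One Missing Direction]\label{thm:metric}
Take the linear schedule and any data with $\E|X|^2<\infty$.
\begin{enumerate}
\item[(i)] Every conformal field $W=\lambda(u)I$ has $\Cost(W)\ge D/480$.
\item[(ii)] Let $f^*(u)=\E[T(\epsilon-X)\mid U=u]$ be the optimal EqM field, and set
\begin{equation}
W_*(u)=2\,p(t{=}1\,|\,u)\,I+4\,f^*(u)f^*(u)^\top ,
\end{equation}
where $p(t{=}1\,|\,u)=\gamma(u)/p(u)$. Then $P(W_*)\le1$ and $\Cost(W_*)\le16$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:metric}. The slow motion on the landscape is the change of noise level. A conformal metric can accelerate it only by accelerating all $D$ directions. The metric $W_*$ accelerates the direction of the autonomous field, and uses isotropic motion in proportion to the posterior density of pure noise.

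\section{Verification on Explicit Priors: When Bottlenecks Return}

The preceding results use a prior that gives substantial weight to nearly pure noise. The variance-exploding model shows that a condition of this kind is needed.

\begin{proposition}\label{prop:ve}
Let $U=X+\sigma\epsilon$ with $|X|\le R$, and define $P_2$ using $\lambda_2=\E[\sigma^2|U]$.
\begin{enumerate}
\item[(i)] If $\sigma$ is uniform on $(0,\sigma_{\max}]$ and $\sigma_{\max}\ge R$, then $P_2\le89(1+4D)$.
\item[(ii)] For any prior on $(0,\sigma_{\max}]$, we have $\sup_\mu P_2\ge ye^y$, where $y=R^2/(8\sigma_{\max}^2)$.
\item[(iii)] If $\log\sigma\sim\N(m,\varsigma^2)$, as in EDM training, then for fixed $D,m,\varsigma$ and $R\to\infty$,
\[
\sup_\mu P_2=\exp\Big((1+o(1))\frac{\log^2R}{2\varsigma^2}\Big).
\]
\end{enumerate}
\end{proposition}

Both lower bounds come from two equally weighted data points (Appendix~\ref{app:ve}). The worst-case relaxation time is thus polynomial in $R$ for the uniform flow matching prior, quasi-polynomial for a fixed log-normal prior, and at least exponential for a fixed bounded prior.

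\section{Conclusion}

Under the uniform flow matching prior, the infinitely deep wells of the marginal energy create no bottlenecks. Its relaxation time is set by dimension and radius. Its log-Sobolev constant is polynomial below the critical metric, and the autonomous field completes the metric to a near-optimal preconditioner.

These are statements about the exact landscape. We have not analyzed learning error or the discretization of \eqref{eq:sde}, and Corollary~\ref{cor:gibbs} counts exact one-dimensional sampling steps.

\begin{thebibliography}{99}\small
\bibitem{source} M. Sahraee-Ardakan, M. Delbracio, P. Milanfar. The geometry of noise: Why diffusion models don't need noise conditioning. arXiv:2602.18428.
\bibitem{ho} J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.
\bibitem{karras} T. Karras, M. Aittala, T. Aila, S. Laine. Elucidating the design space of diffusion-based generative models. NeurIPS, 2022.
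\bibitem{lipman} Y. Lipman et al. Flow matching for generative modeling. arXiv:2210.02747.
\bibitem{sun} Q. Sun, Z. Jiang, H. Zhao, K. He. Is noise conditioning necessary for denoising generative models? arXiv:2502.13129.
\bibitem{eqm} R. Wang, Y. Du. Equilibrium Matching: Generative modeling with implicit energy-based models. arXiv:2510.02300.
\bibitem{bddm} Z. Kadkhodaie, A.-A. Pooladian, S. Chewi, E. Simoncelli. Blind denoising diffusion models and the blessings of dimensionality. arXiv:2602.09639.
\bibitem{beckmann} C.-K. Lee et al. Beckmann transport models: From autonomous flows to one-step maps. arXiv:2608.01692.
\bibitem{zzw} X. Zhou, J. Zhang, S. J. Wright. An optimization framework for denoising generation. arXiv:2611.22202.
\bibitem{querol} L. S. Querol, H. Hayashi, H. Nagahara. Give me a brake! Bridging implicit and explicit energy landscapes with conformal Equilibrium Matching. arXiv:2611.36846.
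\bibitem{sj} A. Sinclair, M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. Information and Computation 82, 1989.
\bibitem{glr} R. Ge, H. Lee, A. Risteski. Simulated tempering Langevin Monte Carlo II. arXiv:1812.00793.
\bibitem{qzhou} Q. Zhou. Polynomial mixing times of simulated tempering for mixture targets by conductance decomposition. arXiv:2511.00708.
\bibitem{cly} H. Chen, S. Liu, J. Yang. Markov chain Monte Carlo with diffusion paths. arXiv:2607.11631.
\bibitem{qr} Y. Qin, A. Risteski. Fit like you sample: Sample-efficient generalized score matching from fast mixing diffusions. arXiv:2306.09332.
\bibitem{zimmermann} D. Zimmermann. Logarithmic Sobolev inequalities for mollified compactly supported measures. J. Funct. Anal. 265, 2013.
\bibitem{bardet} J.-B. Bardet, N. Gozlan, F. Malrieu, P.-A. Zitt. Functional inequalities for Gaussian convolutions of compactly supported measures. arXiv:1507.02389.
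\bibitem{ccn} H.-B. Chen, S. Chewi, J. Niles-Weed. Dimension-free log-Sobolev inequalities for mixture distributions. arXiv:2102.11476.
\bibitem{cm} D. Chafa\"i, F. Malrieu. On fine properties of mixtures with respect to concentration of measure and Sobolev type inequalities. Ann. Inst. H. Poincar\'e Probab. Statist. 46, 2010.
\bibitem{ctz} T. Cui, X. Tong, O. Zahm. Optimal Riemannian metric for Poincar\'e inequalities and how to ideally precondition Langevin dynamics. arXiv:2404.02554.
\bibitem{bgl} D. Bakry, I. Gentil, M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{ce} Y. Chen, R. Eldan. Localization schemes: A framework for proving mixing bounds for Markov chains. FOCS, 2022.
\end{thebibliography}

\appendix
\part*{Appendices}

\section{General Derivations}

We use the following standard facts \cite[Chapters 4--5]{bgl}. For $N=\N(m,b^2I)$,
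\begin{equation}\label{eq:gauss}
\Var_N(\phi)\le b^2\int|\nabla\phi|^2dN,\qquad \Ent_N(\phi^2)\le2b^2\int|\nabla\phi|^2dN .
\end{equation}
We always have $S_\alpha\ge2P_\alpha$. For any probability measure, Rothaus' lemma states that
\begin{equation}\label{eq:rothaus}
\Ent(\phi^2)\le\Ent\big((\phi-\E\phi)^2\big)+2\Var(\phi),
\end{equation}
and Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\Ent(\phi^2)\ge\E[\phi^2]\,\log\frac1{\Prob(\phi\ne0)} .
\end{equation}
Completing the square shows that, for $2b_2^2>b_1^2$,
\begin{equation}\label{eq:chi}
\int\frac{\N(u;m_1,b_1^2I)^2}{\N(u;m_2,b_2^2I)}\,du
=\bigg(\frac{b_2^2}{b_1\sqrt{2b_2^2-b_1^2}}\bigg)^{D}\exp\frac{|m_1-m_2|^2}{2b_2^2-b_1^2}.
\end{equation}

Write $N_{x,t}=\N(a(t)x,b(t)^2I)$ and $p_t=\int N_{x,t}\,\mu(dx)$. For a bounded Lipschitz $\phi$ and a fixed $x$, define
\[
h(t)=\int\phi\,dN_{x,t},\qquad V(t)=\Var_{N_{x,t}}(\phi),\qquad G(t)=\int|\nabla\phi|^2dN_{x,t}.
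\]
Expectations of these quantities are taken over $(x,t)=(X,T)$. In particular $\cE_\alpha(\phi)=\E[b^\alpha G]$.

\begin{lemma}[Motion Along One Curve]\label{lem:curve}
For a $K$-regular schedule, $|x|\le R$ and $t>0$,
\[
V\le b^2G,\qquad \dot h^2\le K^2L^2G,\qquad b^2\dot h^2\le2K^2L^2V .
\]
\end{lemma}

\begin{proof}
The first bound is \eqref{eq:gauss}. For the second, apply Cauchy--Schwarz to
\[
\dot h=\E\big[\nabla\phi(ax+b\epsilon)\cdot(\dot ax+\dot b\epsilon)\big],
\qquad \E|\dot ax+\dot b\epsilon|^2=\dot a^2|x|^2+\dot b^2D .
\]
For the third, differentiate the Gaussian density instead. This shows that $b\dot h$ is the covariance of $\phi(ax+b\epsilon)$ with $\dot a\,x\cdot\epsilon+\dot b(|\epsilon|^2-D)$. The latter has variance $\dot a^2|x|^2+2\dot b^2D$.
\end{proof}

\begin{lemma}[Hardy's Inequality]\label{lem:hardy}
If $g\in C^1(0,\ell]$, $g(\ell)=0$ and $\beta>0$, then
\[
\int_0^\ell g^2\,t^{\beta-1}dt\le\frac4{\beta^2}\int_0^\ell\dot g^2\,t^{\beta+1}dt .
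\]
\end{lemma}

\begin{proof}
Integration by parts gives $\beta\int_\delta^\ell g^2t^{\beta-1}\le-2\int_\delta^\ell g\dot g\,t^\beta$. Apply Cauchy--Schwarz and let $\delta\downarrow0$.
\end{proof}

\section{Derivation of the Spectral Gap}\label{app:gap}

\subsection{Proof of Theorem \ref{thm:gap}(i)}

For every $x$ we have $N_{x,1}=\gamma$, so $h(1)=\int\phi\,d\gamma$ does not depend on $x$. Lemma~\ref{lem:hardy} and $t\le b(t)$ give
\begin{equation}\label{eq:master}
\Var_p(\phi)\le\E\big(\phi(U)-h(1)\big)^2=\E V+\E\big(h-h(1)\big)^2\le\E V+\frac4{\beta^2}\E[b^2\dot h^2].
\end{equation}
The first two bounds of Lemma~\ref{lem:curve} finish the proof. \qed

\subsection{Proof of Theorem \ref{thm:gap}(ii)}

Project onto the $k$ directions normal to the subspace, and use test functions of the projection only. This reduces the claim to data in $\R^k$ with an atom $x$ of weight $w>0$ and norm $\rho$. On $\{X=x\}$ we have $U-x=TZ$, where $Z=\epsilon-x$.

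\paragraph{The Test Function.}
Take $\phi_q(u)=|u-x|^{-q}$ with $q\uparrow\frac12$, and put $\delta=1-2q$. The functional inequalities extend to $\phi_q$ through the bounded Lipschitz functions $\min(\phi_q,j)$, $j\to\infty$.

For $0\le\eta\le3$, the function $|\cdot|^{-\eta}$ is superharmonic on $\R^k$. Averaging over the direction of $\epsilon$, or by rotation invariance over that of $v$, gives
\begin{equation}\label{eq:super}
\E|v+t\epsilon|^{-\eta}\le C_k\max(t,|v|)^{-\eta}.
\end{equation}
Hence $\E\phi_q=O(1)$ and $\E\phi_q^2=O(1/\delta)$. For $\alpha>2$ we also get $\cE_\alpha(\phi_q)=O(1)$.

By \eqref{eq:super}, the quantity $\delta\,\E[T^2|U-x|^{-2q-2}\mid X=x']$ is bounded uniformly in $x'$ and $q$. It tends to zero when $x'\ne x$, because $v=(1-t)x'-x$ stays away from zero for small $t$. At $x'=x$ it equals $\E|Z|^{-2q-2}$. By dominated convergence,
\[
\delta\,\cE_2(\phi_q)\to\frac w4\,\E|Z|^{-3}.
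\]
The atom alone gives $\liminf\delta\Var_p(\phi_q)\ge w\,\E|Z|^{-1}$. Therefore $P_\alpha=\infty$ for $\alpha>2$, and
\[
P_2\ge4\,\E|Z|^{-1}\big/\,\E|Z|^{-3}.
\]
Since $\int_0^1t^{-2q}\log(1/t)\,dt=\delta^{-2}$, the atom contributes at least $c\delta^{-2}$ to $\E[\phi_q^2\log\phi_q^2]$ for small $\delta$, with $c>0$. The remaining data contribute at least $-1/e$. Also $\E\phi_q^2\log\E\phi_q^2=O(\delta^{-1}\log\delta^{-1})$. As $\cE_2(\phi_q)=O(1/\delta)$, we conclude that $S_2=\infty$.

\paragraph{The Ratio of Moments.}
Gaussian integration by parts reads $\E[(Z+x)\cdot Y(Z)]=\E[\operatorname{div}Y(Z)]$. Apply it to $Y=(z-x)|z|^{-3}$ and to $Y=z|z|^{-5}$. Both fields are locally $W^{1,1}$ when $k\ge6$. We obtain
\begin{align*}
\E|Z|^{-1}-\rho^2\,\E|Z|^{-3}&=(k-3)\,\E|Z|^{-3}+3\,\E\big[x\cdot Z\,|Z|^{-5}\big],\\
\E|Z|^{-3}+\E\big[x\cdot Z\,|Z|^{-5}\big]&=(k-5)\,\E|Z|^{-5}\ge0 .
\end{align*}
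Together these give $\E|Z|^{-1}\ge(k+\rho^2-6)\,\E|Z|^{-3}$. \qed

\subsection{Proof of Corollary \ref{cor:gibbs}}

Inserting the third bound of Lemma~\ref{lem:curve} into \eqref{eq:master} gives $\Var_p(\phi)\le9L^2\beta^{-2}\,\E V$. We transfer this to the chains by the variance conservation argument of \cite{ce}.

Let $\Pi_e$ be the projection orthogonal to the direction $e$. The transition operator is an average of conditional expectations, so it is positive semidefinite. Its Dirichlet form satisfies
\[
\E_e\,\E\Var\big(\phi(U)\mid\Pi_eU\big)\ge\E_e\,\E\Var\big(\phi(U)\mid\Pi_eU,X,T\big)\ge\frac1D\,\E V .
\]
The last step is tensorization of variance, since $N_{x,t}$ is a product measure in every orthonormal basis. For hit-and-run, average over a uniformly random basis. The spectral gap is therefore at least $\beta^2/(9DL^2)$.

It remains to bound the initial divergence. Let $\delta=1/(8L)$. For $t\in[1-\delta,1]$ we have $2t^2-1\ge\frac12$ and
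\[
\frac{t^4}{2t^2-1}=1+\frac{(1-t^2)^2}{2t^2-1}\le1+8\delta^2 .
\]
So \eqref{eq:chi} gives $\int\gamma^2/N_{x,t}\le e^{4\delta^2L^2}=e^{1/16}$. These levels have prior mass at least $\beta\delta$. By convexity, $\int\gamma^2/p\le e^{1/16}/(\beta\delta)\le9L/\beta$. The claim follows from $\|\nu_j-p\|_{\mathrm{TV}}\le\frac12\chi^2(\nu_j\|p)^{1/2}$. \qed

\section{Derivation of the Log-Sobolev Inequality}\label{app:lsi}

Here $C$ denotes constants that depend only on $\alpha$ and $K$. We may assume $R>0$, since the case $R=0$ follows by letting $R\downarrow0$. Put
\begin{equation}\label{eq:Q}
\kappa=2-\alpha,\qquad r=R/L\le1,\qquad Q=1+L^2r^\kappa=1+L^\alpha R^{2-\alpha}.
\end{equation}

\begin{lemma}[Few Exceptional Levels]\label{lem:levels}
Let $p(A)\le e^{-n}$ with $n\ge1$, and let $|x|\le R$. Define
\[
F=\{t\in(0,1]:N_{x,t}(A)>e^{-n/4}\},
\]
and let $\theta$ be its Lebesgue measure. Then
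\[
\text{(a) }\ n\,b(t)^\kappa\le CL^2\ \text{ for all }t\in F,\qquad\qquad\text{(b) }\ n\,\theta^\kappa\le CQ .
\]
\end{lemma}

\begin{proof}
Let $\Gamma(t,s)=\sup_{|x'|\le R}\int N_{x,t}^2/N_{x',s}$. By Cauchy--Schwarz, $N_{x,t}(A)^2\le\Gamma(t,s)N_{x',s}(A)$. Averaging over $x'\sim\mu$ gives
\[
p_s(A)\ge e^{-n/2}/\Gamma(t,s)\qquad(t\in F).
\]
Suppose that every $s$ in a set $\Sigma\subset(0,1]$ has a partner $t\in F$ with $\Gamma(t,s)\le\Gamma_0$. Integrating over $\Sigma$ and using $\int_0^1p_s(A)\,ds\le e^{-n}$ yields
\begin{equation}\label{eq:partner}
n/2\le\log(1/|\Sigma|)+\log\Gamma_0 .
\end{equation}
We make three choices of $\Sigma$. In each we bound $\Gamma$ by \eqref{eq:chi}, using that the two means are at distance at most $2R$.

For (a), fix $t\in F$ and take $\Sigma=[7/8,1]$. There $2b(s)^2-b(t)^2\ge\frac12$, so
\[
n/2\le\log8+D\log\big(\sqrt2/b(t)\big)+8R^2 .
\]
Multiplying by $b(t)^\kappa$ proves (a), because $y^\kappa\log(\sqrt2/y)$ is bounded on $(0,1]$.

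For (b), assume $\theta>0$ and let $F'=F\cap[\theta/2,1]$, so that $|F'|\ge\theta/2$. For $s\ge t$, Eq.~\eqref{eq:chi} gives
\[
\Gamma(t,s)\le\big(b(s)/b(t)\big)^De^{4R^2/s^2}.
\]

If $\theta\ge r$, take $\Sigma=F'$ and $s=t$. Then $n/2\le\log(2/\theta)+16R^2/\theta^2$. Hence
\[
n\theta^\kappa\le C+32R^2\theta^{-\alpha}\le C+32L^2r^\kappa .
\]

If $\theta<r$, pair $t\in F'$ with the higher level $s=r/2+(1-r/2)t$. The image $\Sigma$ has measure at least $\theta/4$. Moreover $s\ge r/2$ and $b(s)/b(t)\le1+K(s-t)/t\le1+Kr/\theta$. Therefore
\[
n/2\le\log(4/\theta)+D\log(1+Kr/\theta)+16L^2 .
\]
Multiply by $\theta^\kappa=r^\kappa(\theta/r)^\kappa$. Since $y^\kappa\log(1+K/y)$ is bounded on $(0,1]$, we get $n\theta^\kappa\le C+CL^2r^\kappa$.
\end{proof}

\begin{lemma}[Small Sets Are Left Quickly]\label{lem:small}
There is $M=CL^2Q$ with the following property. If $\phi$ is bounded and Lipschitz and $p(\phi\ne0)\le e^{-n}$ with $n\ge1$, then $n\,\E\phi(U)^2\le M\,\cE_\alpha(\phi)$.
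\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:levels} to $A=\{\phi\ne0\}$. If $\theta>\frac12$ for some $x$, then $n\le CQ$ by (b). Also $(\E\phi)^2\le e^{-1}\E\phi^2$ by Cauchy--Schwarz. Theorem~\ref{thm:gap}(i) then gives $\E\phi^2\le2\Var_p(\phi)\le CL^2\cE_\alpha(\phi)$, and the claim follows.

Otherwise fix $x$, for which $\theta\le\frac12$. We bound $n\int_0^1(h^2+V)\,dt$ in three parts.

\emph{Ordinary levels.} For $t\notin F$, Eqs.~\eqref{eq:gauss} and \eqref{eq:jensen} give
\begin{equation}\label{eq:ordinary}
n(h^2+V)\le8b^2G\le8b^\alpha G .
\end{equation}

\emph{Variances at exceptional levels.} For $t\in F$, part (a) gives $nV\le nb^\kappa\,b^\alpha G\le CL^2b^\alpha G$.

\emph{Means at exceptional levels.} There is nothing to prove if $\theta=0$. Otherwise divide $[0,1]$ into $\lfloor1/(2\theta)\rfloor$ equal intervals, whose length $\ell$ lies in $[2\theta,4\theta]$. Let $I=[t_0,t_0+\ell]$ be one of them, and put $z=h(t_0+\ell)$. On $I$ we have $(t-t_0)^2\le\ell^\kappa b(t)^\alpha$. Lemmas~\ref{lem:curve} and \ref{lem:hardy} therefore give
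\[
J:=\int_I(h-z)^2\le4\int_I(t-t_0)^2\dot h^2\le4K^2L^2\ell^\kappa\int_Ib^\alpha G .
\]
Since $|I\cap F|\le\theta\le|I\setminus F|$,
\[
\int_{I\cap F}h^2\le2J+2z^2|I\setminus F|\le6J+4\int_{I\setminus F}h^2 .
\]
Sum over $I$, multiply by $n$, and use (b) and \eqref{eq:ordinary}. This gives $n\int_Fh^2\le CL^2Q\int_0^1b^\alpha G$.

Adding the three parts and integrating over $x\sim\mu$ proves the lemma.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:lsi}]
We use Maz'ya's truncation method; see \cite[Chapter 8]{bgl}. Normalize $\Var_p(\phi)=1$ and put $\psi=|\phi-\E\phi|$. For $j\ge1$ let $\psi_j=\min\{(\psi-2^j)_+,2^j\}$. Then $p(\psi_j\ne0)\le4^{-j}$ and $\sum_j\cE_\alpha(\psi_j)\le\cE_\alpha(\phi)$. Lemma~\ref{lem:small} with $n=j\log4$ gives
\[
(j\log4)\,4^j\,p(\psi>2^{j+1})\le M\,\cE_\alpha(\psi_j).
\]
Splitting into $\{\psi\le4\}$ and the sets $\{2^{j+1}<\psi\le2^{j+2}\}$, we find
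\[
\Ent_p(\psi^2)\le\log16+\sum_{j\ge1}4^{j+2}(j+2)(\log4)\,p(\psi>2^{j+1})\le\log16+48M\,\cE_\alpha(\phi).
\]
By \eqref{eq:rothaus} and Theorem~\ref{thm:gap}(i), $S_\alpha\le48M+(2+\log16)P_\alpha\le CL^2Q$.
\end{proof}

\section{Analysis of a Rare Well}\label{app:lower}

We use the linear schedule and the notation \eqref{eq:Q}. Fix $x$ with $|x|=R$ and put $Z=\epsilon-x$, so that $\E|Z|^2=L^2$.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:lsi}]
For $\mu=\delta_x$, truncations of the test function $|u-x|$ give
\[
S_\alpha\ge2P_0\ge2\Var(T|Z|)\ge2\Var(T)\,\E|Z|^2=L^2/6 .
\]
This suffices when $Q$ is below any fixed threshold depending on $\alpha$. So assume that $Q$ is large. Then $L^2\ge Q-1$ is large, and $r\ge L^{-2/\kappa}$. Set
\[
w=e^{-L^2/10},\qquad\mu=w\,\delta_x+(1-w)\,\delta_{-x},\qquad\phi(u)=\big(1-4|u-x|/R\big)_+ .
\]
For a large enough threshold, $w\le r^{1+\alpha}$ and $\log(1/(2w))\ge L^2/20$. Let $A$ be the ball of radius $R/4$ about $x$.

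\emph{The common point.} The ball $A$ is at distance at least $3R/4$ from the mean of $N_{-x,t}$. At that distance, a radially decreasing probability density is at most the inverse volume of a ball of radius $3R/4$. Also, $A$ lies in a half-space at that distance from the mean. Hence
\begin{equation}\label{eq:far}
N_{-x,t}(A)\le\min\big\{3^{-D},\,e^{-R^2/(4t^2)}\big\}\le e^{-L^2/5}=w^2 .
\end{equation}

\emph{The rare point.} On $\{X=x\}$ we have $|U-x|=T|Z|$. If $T\le r/16$ and $|Z|\le2L$, then $\phi(U)\ge\frac12$. Since $\Prob(|Z|\le2L)\ge\frac34$, this gives $\E\phi^2\ge3wr/256$. Next,
\[
\Prob(|Z|<L/4)\le e^{L^2/32}\,\E e^{-|Z|^2/2}=e^{L^2/32}\,2^{-D/2}e^{-R^2/4}\le w^2 .
\]
Outside this event, $U\in A$ forces $T\le r$. So $\E[T^\alpha\mathbf 1_A(U)\mid X=x]\le r^{1+\alpha}+w^2$.

Combining the two points, we have $p(A)\le2w$ and
\[
\cE_\alpha(\phi)\le16R^{-2}\big(wr^{1+\alpha}+w^2\big)\le32R^{-2}wr^{1+\alpha}.
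\]
By \eqref{eq:jensen}, $S_\alpha$ is at least an absolute constant times $L^2R^2r^{-\alpha}=L^2(Q-1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:joint}]
Use the same two points, now with $w=e^{-R^2/(8\delta^2)}$ and $\delta\le r/16$. Test with $\phi(u)(1-t/\delta)_+$. By the first inequality in \eqref{eq:far}, this function is nonzero with probability at most $2w\delta$. Its Dirichlet form is therefore at most
\[
2w\delta^{1+\alpha}\big(16R^{-2}+c\,\delta^{-2}\big).
\]
The function is at least $\frac14$ when $X=x$, $T\le\delta/2$ and $|Z|\le2L$. So its second moment is at least $3w\delta/128$. By \eqref{eq:jensen}, the entropy of its square is at least $(3w\delta/128)\,R^2/(8\delta^2)$. The ratio of entropy to Dirichlet form grows at least like $\delta^{-\alpha}$ as $\delta\to0$.
\end{proof}

\section{Derivation of the Near-Optimal Metric}\label{app:metric}

Let $m_2=\E|X|^2$. We have $\E|U|^2=(D+m_2)/3$ and $\E U=\E X/2$. Hence
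\begin{equation}\label{eq:cov}
D/3+m_2/12\le\tr\Cov(U)\le(D+m_2)/3 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:metric}(i)]
Fix $X$ and $\epsilon$ with $X\cdot\epsilon\le0$. Put $g(t)=|(1-t)X+t\epsilon|$ and $\zeta=|X|^2+|\epsilon|^2$. The quadratic $g^2$ has leading coefficient $|\epsilon-X|^2\ge\zeta$. The squared distance in $L^2[0,1]$ from $t^2$ to the affine functions is $1/180$, so $\Var_T(g^2)\ge\zeta^2/180$. On the other hand, $g^2\le\zeta$ gives $\Var_T(g^2)\le4\zeta\Var_T(g)$. Thus $\Var_T(g)\ge\zeta/720$.

By the symmetry $\epsilon\mapsto-\epsilon$ and the law of total variance, $\Var|U|\ge(D+m_2)/1440$. Truncations of the test function $|u|$ give $P(\lambda I)\,\E\lambda(U)\ge\Var|U|$. Since $\tr(\lambda I)=D\lambda$, Eq.~\eqref{eq:cov} yields $\Cost(\lambda I)\ge D/480$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:metric}(ii)]
Subtract a constant so that $\int\phi\,d\gamma=0$. Let $U_t=(1-t)X+t\epsilon$ and $H(t)=\E\phi(U_t)^2$. The function $H$ is Lipschitz. Since $U_t$ has a density for $t>0$, the chain rule gives
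\[
\dot H(t)=2\,\E\big[\phi(U_t)\nabla\phi(U_t)\cdot(\epsilon-X)\big].
\]
Write $\int_0^1H=H(1)-\int_0^1t\dot H$ and condition on $U$:
\[
\int\phi^2p=\int\phi^2\gamma-2\int\phi\,(f^*\cdot\nabla\phi)\,p
\le\int\phi^2\gamma+\frac12\int\phi^2p+2\int(f^*\cdot\nabla\phi)^2p .
\]
Rearranging and applying \eqref{eq:gauss} to $\gamma$,
\[
\Var_p(\phi)\le2\int|\nabla\phi|^2\gamma+4\int(f^*\cdot\nabla\phi)^2p=\int\nabla\phi^\top W_*\nabla\phi\;p .
\]
So $P(W_*)\le1$. By Jensen's inequality, $\E|f^*(U)|^2\le(D+m_2)/3$. Therefore
\[
\E\tr W_*(U)\le\tfrac{10}3D+\tfrac43m_2\le16\tr\Cov(U),
\]
where the last step is \eqref{eq:cov}.
\end{proof}

\section{Variance-Exploding Priors}\label{app:ve}

We prove Proposition~\ref{prop:ve}. Let $\Phi$ be the standard normal distribution function.

\paragraph{Upper Bounds.}
Parametrize the curves by $\sigma$. As in Lemma~\ref{lem:curve}, $V\le\sigma^2G$ and $(dh/d\sigma)^2\le DG$. Apply Lemma~\ref{lem:hardy} for the uniform prior, or the Gaussian Poincar\'e inequality in $\log\sigma$ for the log-normal prior. This gives
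\[
\E\Var(\phi(U)\mid X)\le(1+c_0D)\,\cE_2(\phi),
\]
with $c_0=4$ and $c_0=\varsigma^2$, respectively.

The laws of $U$ given $X=x$ and given $X=x'$ dominate a common measure of mass $\omega=2\,\E\Phi(-R/\sigma)$. Put $\bar\phi(x)=\E[\phi(U)|X=x]$. Integrate
\[
(\bar\phi(x)-\bar\phi(x'))^2\le2(\phi-\bar\phi(x))^2+2(\phi-\bar\phi(x'))^2
\]
against this common measure, and then over independent $x,x'\sim\mu$. We obtain $\Var\bar\phi(X)\le(2/\omega)\,\E\Var(\phi(U)|X)$. Hence
\[
P_2\le(1+2/\omega)(1+c_0D).
\]
In case (i), $\omega\ge\Phi(-2)>1/44$. In case (iii),
\[
\omega\ge2\Phi(-1)\,\Prob(\sigma\ge R)=\exp\big(-(1+o(1))\log^2R/(2\varsigma^2)\big).
\]

\paragraph{Lower Bounds.}
Let $\mu$ be uniform on $\{\pm Re_1\}$, and let $\phi(u)$ be $2u_1/R$ clipped to $[-1,1]$. Then $\E\phi=0$, $\E\phi^2\ge\frac12$, and
\[
\cE_2(\phi)\le\E\big[(2\sigma/R)^2\,\Phi(-R/(2\sigma))\big].
\]
If $\sigma\le\sigma_{\max}$, the right side is at most $e^{-y}/(2y)$, which proves (ii).

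For (iii), Markov's inequality gives $\Phi(-z)\le k^{k/2}z^{-k}$ for $z>0$ and $k\ge2$. Thus
\[
\cE_2(\phi)\le k^{k/2}\,(2/R)^{k+2}\exp\big((k+2)m+(k+2)^2\varsigma^2/2\big).
\]
Choosing $k+2=\varsigma^{-2}\log R$ makes the right side $\exp\big(-(1+o(1))\log^2R/(2\varsigma^2)\big)$, which matches the upper bound. \qed

\end{document}
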